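# Beyond Supermodularity: Greedy Active Graph-based Semi-supervised Learning with Stieltjes Matrix Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Wei showed that the mean squared error of active graph-based semi-supervised learning (AG-SSL) is supermodular under Stieltjes regularization, so that greedy sampling has asymptotic relative loss at most $1/e$. We strengthen the supermodularity inequality by a remainder term at every greedy step. This gives two guarantees for the same algorithm under the same assumptions. First, $3s$ greedy samples are always at least as accurate as the best $s$ samples, with no additive error. Second, at equal budgets the asymptotic relative loss is below $0.323$, compared with $1/e\approx0.368$. Examples show that these constants cannot be lowered below $\pi^2/4\approx2.467$ and $\cos^2 1\approx0.292$, respectively.

## 1. Introduction

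Graph-based semi-supervised learning infers the labels of all nodes of a similarity graph from the labels of a few. In the active version, the learner also decides which nodes to query. With a quadratic regularizer [2], the labels form a Gaussian field, and a natural goal is to choose $s$ nodes that minimize the total posterior variance.

Chen and Wei [1] proved that this objective is supermodular when the regularizer is a Stieltjes matrix, a class containing the unnormalized and normalized graph Laplacians. By the classical analysis [3], greedy sampling then loses at most a fraction $(1-1/s)^{s-1}\to1/e$ of the possible improvement over the best single node. Noiseless counterparts appear in [4–7]. Recently, Colbrook [8] showed that diagonal dominance does not suffice for supermodularity. Jain, Seth and Tomar [9] characterized the sign patterns that do, and obtained the classical constant for them. Other refinements depend on instance parameters such as curvature [10] or leverage scores [11]. The classical bound leaves a positive error after any number of steps. Accordingly, the guarantee in [4] for reaching a prescribed error, which is based on [12], has a logarithmic factor in the number of samples.

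In this paper we show that Stieltjes matrices exclude the worst cases of the classical analysis. If a greedy sample would be nearly useless given the optimal samples, then those samples must be redundant with each other, or one of them must lose most of its marginal value. We track redundancy in two ways. One is the gap in the supermodularity inequality. The other is an effective number of uncorrelated samples, which lies between $1$ and $s$. The first reduces the relative loss to $0.323$, and the second removes the loss entirely after $3s$ samples. To our knowledge, these are the first improvements of the classical greedy guarantee that hold uniformly over this model.

## 2. Problem formulation

We use the model of [1]. The signal $\mathbf x\in\mathbb R^n$ on the node set $\mathcal V$ has prior density proportional to $\exp(-\frac12\mathbf x^T\Omega_0\mathbf x)$. Here $\Omega_0$ is a possibly singular Stieltjes matrix: it is symmetric positive semidefinite with non-positive off-diagonal entries. Sampling node $i$ reveals $y_i=x_i+n_i$, with independent noises $n_i\sim\mathcal N(0,\sigma^2)$. Let $I_S$ consist of the rows of the identity indexed by $S$, and define
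$$\Omega(S)=\Omega_0+\sigma^{-2}I_S^TI_S,\qquad \Sigma(S)=\Omega(S)^{-1},\qquad f(S)=\operatorname{tr}\Sigma(S).$$
As in [1], $\Omega(S)$ is assumed invertible for $S\ne\varnothing$. We write $S^*$ for a minimizer of $f$ over sets of size $s$.

Let $\delta_i(S)=f(S)-f(S\cup\{i\})$, which is zero for $i\in S$. A single subscript on a matrix selects rows, and inequalities between vectors or matrices are element-wise. We use three known facts, valid when $\Omega(S)$ is invertible. First, $\Sigma(S)\ge0$ [13]. Second, for $i\notin S$ [1, Lemma 1 and its proof],
$$\Sigma(S\cup\{i\})=\Sigma(S)-\frac{\Sigma(S)_i^T\Sigma(S)_i}{\sigma^2+\Sigma(S)_{ii}},\qquad \delta_i(S)=\frac{\|\Sigma(S)_i\|^2}{\sigma^2+\Sigma(S)_{ii}}>0.\tag{1}$$
Third, $f$ is supermodular, that is, $\delta_i(S)$ is non-increasing in $S$ [1, Theorem 3].

## 3. Main Results

### 3.1 Properties of objective function

We begin with the sign properties that the proof needs, followed by a scalar inequality.

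**Lemma 1.** *Let $\Omega(S)$ be invertible, let $U\cap S=\varnothing$, and let $C=\Sigma(S)_{UU}+\sigma^2I$. Then $C^{-1}\Sigma(S)_U\ge0$, and $C^{-1}$ has non-positive off-diagonal entries.*

*Proof.* Gaussian conditioning gives
$$\Sigma(S\cup U)_U=\Sigma(S)_U-(C-\sigma^2I)C^{-1}\Sigma(S)_U=\sigma^2C^{-1}\Sigma(S)_U.$$
Keeping the columns in $U$ gives $\Sigma(S\cup U)_{UU}=\sigma^2I-\sigma^4C^{-1}$. Both claims follow from $\Sigma(S\cup U)\ge0$. ∎

**Lemma 2.** *Let $q,\chi\in(0,1]$, $\eta\in[0,1]$ and $D,p\ge0$. Suppose that*
$$\rho+\chi D\ge\eta,\qquad \rho\ge p^2\chi,\qquad p\le(1+\rho)/2.$$
*Then $\rho/q+qD+r\ge\eta$, where $r=\max\{0,\,1-2p+p^2\chi\}$.*

*Proof.* If $\rho\ge\eta/2$, we use $D\ge\eta-\rho$ to get
$$\rho/q+qD-\eta\ge(1-q)\big(\rho(1+q)/q-\eta\big)\ge0.$$
Otherwise $p<3/4$, and $g=p^2\chi$ satisfies $g\le\rho<\eta/2$. Hence
$$\rho/q+qD\ge2\sqrt{\rho D}\ge2\sqrt{\rho(\eta-\rho)/\chi}\ge2\sqrt{g(\eta-g)/\chi}=2p\sqrt{\eta-g}.$$
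The function $\eta\mapsto2p\sqrt{\eta-g}+r-\eta$ is concave on $[2g,1]$, so it suffices to check that it is non-negative at the endpoints. At $2g$ this follows from $g\le p^2$. At $1$ its value is at least $p\,[2\sqrt{1-p^2\chi}-(2-p\chi)]$, and
$$4(1-p^2\chi)-(2-p\chi)^2=p\chi(4-4p-p\chi)\ge0.\qquad∎$$

Fix a nonempty comparison set $O\subseteq\mathcal V$. Its *supermodularity gap* is
$$\Delta(S)=\sum_{o\in O}\delta_o(S)-\big[f(S)-f(S\cup O)\big].$$
The inequality $\Delta(S)\ge0$ is the form of supermodularity used in the classical analysis. We also define
$$P(S)=|O\cap S|+\mathbf 1^T\Gamma(S)^{-1}\mathbf 1,$$
where $\Gamma(S)$ is the correlation matrix of $\mathbf y_{O\setminus S}$ given $\mathbf y_S$. Empty sums and quadratic forms are zero. The expression $\mathbf 1^T\Gamma^{-1}\mathbf 1$ is the diversity of Solow and Polasky [14], also called magnitude [15].

We have
$$1\le P(S)\le|O|.\tag{2}$$
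For the upper bound, the entries of $\Gamma$ are at most $1$, and the off-diagonal entries of $\Gamma^{-1}$ are non-positive by Lemma 1. Thus $\mathbf 1^T\Gamma^{-1}\mathbf 1\le\operatorname{tr}(\Gamma^{-1}\Gamma)$. For the lower bound, Cauchy–Schwarz gives $\mathbf 1^T\Gamma^{-1}\mathbf 1\ge1/\Gamma_{11}=1$ whenever $O\not\subseteq S$.

The next theorem bounds how much a greedy step decreases $\Delta$ and increases $P$.

**Theorem 3.** *Let $\Omega(S)$ be invertible. Let $v\notin S$ satisfy $\lambda:=\delta_v(S)\ge\delta_o(S)$ for all $o\in O$. Put $T=S\cup\{v\}$ and*
$$\rho=\frac{\delta_v(S\cup O)}{\lambda},\qquad d_o=\frac{\delta_o(S)-\delta_o(T)}{\lambda}\in[0,1],\qquad \ell_q(d)=\frac{qd}{\max\{q,1-d\}}.$$
*Then for every $q\in(0,1]$,*
$$\min\Big\{\frac{\Delta(S)-\Delta(T)}{\lambda},\;P(T)-P(S)\Big\}\ \ge\ \max\Big\{0,\;1-\frac\rho q-\sum_{o\in O}\ell_q(d_o)\Big\}.\tag{3}$$

*Proof.* Write $\mu=\sum_od_o$ and $\omega=1-\rho$. The definitions give
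$$\Delta(S)-\Delta(T)=\lambda(\mu-\omega).\tag{4}$$

*Step 1: normalization.* Let $U=O\setminus T$ and $\Gamma=\Gamma(T)$. Put $\alpha_v=(\sigma^2+\Sigma(S)_{vv})^{1/2}$ and, for $o\in U$, $\alpha_o=(\sigma^2+\Sigma(T)_{oo})^{1/2}$. Define the non-negative quantities
$$\mathbf z=\frac{\Sigma(S)_v}{\alpha_v\sqrt\lambda},\qquad \mathbf b_o=\frac{\Sigma(T)_o}{\alpha_o\sqrt\lambda},\qquad c_o=\frac{\Sigma(S)_{ov}}{\alpha_o\alpha_v},\qquad N_o=\sqrt{1+c_o^2}.$$
By (1), $\|\mathbf z\|=1$ and $\Sigma(S)_o=\alpha_o\sqrt\lambda\,(\mathbf b_o+c_o\mathbf z)$. Also by (1), the variables $y_v/\alpha_v$ and $(y_o/\alpha_o)_{o\in U}$ have, given $\mathbf y_S$, the covariance
$$\begin{pmatrix}1&\mathbf c^T\\ \mathbf c&\Gamma+\mathbf c\mathbf c^T\end{pmatrix}.\tag{5}$$
Set
$$\mathbf a=\Gamma^{-1}\mathbf c,\qquad t=\mathbf a^T\mathbf c,\qquad \chi=\frac1{1+t},\qquad u=\mathbf a^T(\mathbf N-\mathbf c).$$
Lemma 1 at $S$, applied to column $v$, shows that $(\Gamma+\mathbf c\mathbf c^T)^{-1}\mathbf c=\chi\mathbf a$ is non-negative. Since $\mathbf c=\Gamma\mathbf a$ and $\Gamma\ge0$ has unit diagonal, we get $0\le\mathbf a\le\mathbf c$. In particular $u\ge0$.

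We have $N_iN_j\ge1+c_ic_j$, with equality for $i=j$. The signs of $\Gamma^{-1}$ therefore give the following instance of the discrete diamagnetic inequality:
$$\mathbf N^T\Gamma^{-1}\mathbf N\le\mathbf 1^T\Gamma^{-1}\mathbf 1+t.\tag{6}$$

*Step 2: the case $v\in O$.* Here $\rho=0$ and $d_v=\ell_q(d_v)=1$. The right side of (3) is thus zero, and $\mu\ge\omega$. Block inversion of (5), followed by (6), gives
$$P(S)-|O\cap S|=1+(\mathbf N-\mathbf c)^T\Gamma^{-1}(\mathbf N-\mathbf c)\le1+\mathbf 1^T\Gamma^{-1}\mathbf 1-2u.$$
Hence $P(S)\le P(T)$, proving (3). From now on $v\notin O$. Sums run over $U$, since $d_o=0$ for $o\in S$.

*Step 3: the gap.* Let $\mathbf w=\sum_oa_o\mathbf b_o$. Given $\mathbf y_{S\cup O}$, the variable $y_v/\alpha_v$ has variance $\chi$ by (5). Its covariance with $\mathbf x$ is
$$\sqrt\lambda\,\Big[\mathbf z-\chi\sum_oa_o(\mathbf b_o+c_o\mathbf z)\Big]=\sqrt\lambda\,\chi(\mathbf z-\mathbf w).$$
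This vector is a positive multiple of $\Sigma(S\cup O)_v\ge0$. Together with (1), this yields
$$\mathbf z\ge\mathbf w,\qquad \rho=\chi\|\mathbf z-\mathbf w\|^2.\tag{7}$$
For distinct $i,o\in U$, the inequality $\Sigma(T\cup\{o\})_i\ge0$ reads $\mathbf b_i\ge\Gamma_{io}\mathbf b_o$. This also holds for $i=o$. Summing with weights $a_i$ gives $\mathbf w\ge c_o\mathbf b_o$.

Write $m_o=\delta_o(S)/\lambda\le1$, $m_o'=\delta_o(T)/\lambda=\|\mathbf b_o\|^2$ and $\kappa_o=\langle\mathbf b_o,\mathbf z\rangle$. From $\mathbf z\ge\mathbf w\ge c_o\mathbf b_o\ge0$ we obtain
$$\kappa_o\ge c_om_o',\qquad \|\mathbf w\|^2=\sum_oa_o\langle\mathbf b_o,\mathbf w\rangle\ge\sum_oa_oc_om_o'.\tag{8}$$
By (1), $N_o^2m_o=\|\mathbf b_o+c_o\mathbf z\|^2=m_o'+2c_o\kappa_o+c_o^2$. Since $d_o=m_o-m_o'$, two rearrangements give
$$d_o=c_o\big[2\kappa_o+c_o(1-m_o)\big],\qquad N_o^2d_o=2c_o\kappa_o+c_o^2(1-m_o')\ge c_o^2.\tag{9}$$
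The last inequality uses (8), and it is equivalent to $N_o^2(1-d_o)\le1$.

Define $\nu=\sum_oa_o[2\kappa_o+c_o(1-m_o)]$. The brackets are non-negative and $\mathbf a\le\mathbf c$, so $\nu\le\mu$. Expanding (7) and using (8),
$$(1+t)\,\omega=t+2\sum_oa_o\kappa_o-\|\mathbf w\|^2\le\nu+\sum_oa_oc_od_o.\tag{10}$$
Let $\xi=\max_{o\in O}d_o$. Since $\delta_v(S\cup\{o\})=\lambda(1-d_o)$, supermodularity gives $\omega\ge\xi$. The right side of (10) is at most $\nu+t\xi$, so
$$\omega\le\nu\le\mu,\qquad \omega-\xi\le\chi(\mu-\xi).\tag{11}$$

Put $p=\max\{0,1-\nu/2\}$. We have $\|\mathbf z-\mathbf w\|\ge1-\langle\mathbf w,\mathbf z\rangle\ge1-\nu/2$. With (7) and (11), this gives
$$\rho\ge p^2\chi,\qquad p\le(1+\rho)/2.\tag{12}$$
Let $r=\max\{0,1-2p+p^2\chi\}$. Since $\mu-\omega\ge0$ and $\mu-\omega\ge\nu-1+\rho\ge1-2p+p^2\chi$, we conclude that $\mu-\omega\ge r$.

*Step 4: the magnitude.* By (5),
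$$P(S)-|O\cap S|=\mathbf N^T(\Gamma+\mathbf c\mathbf c^T)^{-1}\mathbf N=\mathbf N^T\Gamma^{-1}\mathbf N-\chi(\mathbf a^T\mathbf N)^2.$$
Using (6) and $\mathbf a^T\mathbf N=u+t$, we get
$$P(T)-P(S)\ge\chi(u+t)^2-t=2u-1+\chi(1-u)^2.\tag{13}$$
This lower bound is non-negative, because $N_iN_j\ge\Gamma_{ij}+c_ic_j$ implies $(\mathbf a^T\mathbf N)^2\ge t+t^2$. It is also non-decreasing in $u\ge0$.

Cauchy–Schwarz gives $\kappa_o+c_o=\langle\mathbf b_o+c_o\mathbf z,\mathbf z\rangle\le N_o\sqrt{m_o}$. Therefore
$$2\kappa_o+c_o(1-m_o)\le N_o(1+m_o)-2c_o+N_o(1-m_o)=2(N_o-c_o).$$
Summing with weights $a_o$ shows $u\ge\nu/2\ge1-p$. Hence (13) gives $P(T)-P(S)\ge r$.

*Step 5: bounding $r$.* It remains to prove $\rho/q+\sum_o\ell_q(d_o)+r\ge1$. We use Lemma 2, whose last two hypotheses are (12).

If $\xi\le1-q$, take $\eta=1$ and $D=\sum_od_o/(1-d_o)$, so that $\sum_o\ell_q(d_o)=qD$. By (9) and (10),
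$$(1+t)\,\omega\le\mu+\sum_oc_o^2d_o=\sum_oN_o^2d_o\le D,$$
which is the first hypothesis.

If $\xi>1-q$, take $\eta=1-\xi$ and $D=\mu-\xi$. The first hypothesis is then the second inequality in (11). Since $\ell_q(\xi)=\xi$ and $\ell_q(d)\ge qd$, we have $\sum_o\ell_q(d_o)\ge\xi+qD$. In both cases Lemma 2 gives the claim. ∎

### 3.2 Greedy AG-SSL Algorithm

The algorithm is that of [1], with ties broken arbitrarily.

> **Algorithm 1.** Set $S_0=\varnothing$. For $k=1,2,\dots,n$, choose $v_k\notin S_{k-1}$ minimizing $f(S_{k-1}\cup\{v_k\})$, and set $S_k=S_{k-1}\cup\{v_k\}$.

Both guarantees use the following accounting. Take $O=S^*$, and fix $j<K\le n$ with $\Omega(S_j)$ invertible. For $j<k\le K$, let $\lambda_k,\rho_k,d_{o,k}$ be the quantities of Theorem 3 at step $k$. Supermodularity makes $\lambda_k$ non-increasing, so $\Lambda_k=\lambda_k/\lambda_K\ge1$.

Let $\psi$ be bounded, concave and non-decreasing on $[0,\infty)$, with $\psi(m)=m$ on $[0,1]$. Define
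$$\Psi_k=\sum_{o\in O}\psi\big(\delta_o(S_k)/\lambda_K\big).$$
Concavity and $\delta_o(S_{k-1})\le\lambda_k$ give
$$\Psi_{k-1}-\Psi_k\ge\sum_{o\in O}\big[\psi(\Lambda_k)-\psi(\Lambda_k(1-d_{o,k}))\big].\tag{14}$$
Since $\delta_o(S_K)\le\lambda_K$ and $\Delta(S_K)\ge0$, we have $f(S_K)-f(S_K\cup O)\le\lambda_K\Psi_K$. Also,
$$\sum_{k=j+1}^K\lambda_k\rho_k=f(S_j\cup O)-f(S_K\cup O)\le f(S^*)-f(S_K\cup O).$$
Combining these two bounds,
$$f(S_K)-f(S^*)\le\lambda_K\Big(\Psi_K-\sum_{k=j+1}^K\Lambda_k\rho_k\Big).\tag{15}$$

**Theorem 4.** *For every $s\ge1$ with $3s\le n$,*
$$f(S_{3s})\le f(S^*).$$

*Proof.* Take $j=1$, $K=3s$, and $\psi(m)=2-1/m$ for $m\ge1$. For $\Lambda\ge1$ and $q=1/\Lambda$,
$$\psi(\Lambda)-\psi(\Lambda(1-d))\ge\ell_q(d)\qquad(0\le d\le1).$$
Indeed, both sides equal $qd/(1-d)$ for $d\le1-q$. Beyond that point their slopes in $d$ are $\Lambda$ and $1$. By (14) and the bound on $P$ in Theorem 3,
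$$\Lambda_k\rho_k\ge1-(\Psi_{k-1}-\Psi_k)-\big(P(S_k)-P(S_{k-1})\big).$$
We sum over $k=2,\dots,3s$ and use $\Psi_1\le2s$ and (2):
$$\sum_k\Lambda_k\rho_k\ge(3s-1)-(2s-\Psi_K)-(s-1)=\Psi_K.$$
The claim follows from (15). ∎

Thus, to reach any attainable target error, Algorithm 1 uses at most three times the minimum number of samples. For smaller budgets, define
$$\Theta(\varepsilon)=\frac{1-\varepsilon}{2-\varepsilon}+2\Big(\frac{1-\varepsilon}{2-\varepsilon}\Big)^2\ln\frac2\varepsilon,\qquad0<\varepsilon<1.$$
This function decreases continuously from $\infty$ to $0$. It replaces the function $\ln(1/\varepsilon)$ of the classical analysis, and is asymptotically half as large as $\varepsilon\to0$.

**Theorem 5.** *If $\Omega(S_j)$ is invertible and $j+s\,\Theta(\varepsilon)\le K\le n$, then*
$$f(S_K)-f(S^*)\le\varepsilon\,\big[f(S_j)-f(S^*)\big].$$

*Proof.* Let $\psi(m)=\int_0^mR$, where $R=1$ on $[0,1]$ and
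$$R(m)=\frac{\max\{0,1-\varepsilon m\}}{(2-\varepsilon)m-1}\qquad(m\ge1).$$
Both $R(m)$ and $mR(m)$ are non-increasing for $m\ge1$, and $R(1)=1$. Integration gives
$$\psi(\infty)=\frac1{2-\varepsilon}+\frac{2(1-\varepsilon)}{(2-\varepsilon)^2}\ln\frac2\varepsilon=\frac{\Theta(\varepsilon)}{1-\varepsilon}.$$
We claim that
$$\Lambda_k\rho_k\ge\frac{1-\varepsilon\Lambda_k}{1-\varepsilon}-(\Psi_{k-1}-\Psi_k).\tag{16}$$
If $\Lambda_k\ge1/\varepsilon$, the right side is non-positive. Otherwise let $q=R(\Lambda_k)\in(0,1]$. By (4), the bound on $\Delta$ in Theorem 3 rearranges to
$$\rho_k\ge\frac{2q}{1+q}-\frac q{1+q}\sum_o\big[d_{o,k}+\ell_q(d_{o,k})\big],\qquad\text{where}\quad\frac{2q}{1+q}=\frac{1-\varepsilon\Lambda_k}{(1-\varepsilon)\Lambda_k}.$$
The monotonicity of $mR(m)$ gives $R(\Lambda_k\tau)\ge\min\{1,q/\tau\}$ for $0<\tau\le1$. In view of (14), the claim (16) therefore follows from
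$$\int_\eta^1\min\{1,q/\tau\}\,d\tau\ge\frac q{1+q}\big[1-\eta+\ell_q(1-\eta)\big]\qquad(0\le\eta\le1).\tag{17}$$

For $\eta\ge q$, inequality (17) reads $(1+q)\ln(1/\eta)\ge(1-\eta)(1+q/\eta)$. This is affine in $q\in[0,\eta]$. At the two endpoints it reduces to the standard inequalities $\ln(1/\eta)\ge1-\eta$ and $\ln(1/\eta)\ge2(1-\eta)/(1+\eta)$. As $\eta$ decreases below $q$, the left side of (17) grows at rate $1$ and the right side at rate $2q/(1+q)\le1$. This proves (17), and hence (16).

Now sum (16), using $\Psi_j\le s\psi(\infty)\le(K-j)/(1-\varepsilon)$, and substitute into (15):
$$f(S_K)-f(S^*)\le\frac\varepsilon{1-\varepsilon}\sum_{k=j+1}^K\lambda_k=\frac\varepsilon{1-\varepsilon}\big[f(S_j)-f(S_K)\big].$$
Rearranging gives the theorem. ∎

**Corollary 6.** *For $s\ge2$,*
$$\frac{f(S_s)-f(S^*)}{f(S_1)-f(S^*)}\le\Theta^{-1}\Big(1-\frac1s\Big)\ \longrightarrow\ \Theta^{-1}(1)=0.322\ldots\quad\text{as }s\to\infty.$$
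*If $\Omega_0$ is invertible, then $f(S_s)-f(S^*)\le0.323\,[f(\varnothing)-f(S^*)]$ for every $s$.*

*Proof.* Apply Theorem 5 with $K=s$ and $j=1$ or $j=0$, noting that $\Theta(0.323)<1<\Theta(0.322)$. ∎

Since $S_1$ is an optimal singleton, the first ratio is the one bounded by $(1-1/s)^{s-1}>1/e$ in [1, Corollary 4]. Our bound is below $1/e$ for all $s\ge10$, because $\Theta(1/e)<0.9$. For very small $s$, the earlier bound can be the smaller of the two.

## 4. Worst-case examples

We now show that neither constant can be improved by much.

**Theorem 7.** *Let $0<\theta<\pi^2/4$ and $\beta>0$. For all large $s$ there are an invertible Stieltjes matrix $\Omega_0$ and a noise level $\sigma>0$ such that, with $K=\lceil\theta s\rceil$,*
$$f(S_K)-f(S^*)\ge\big(\cos^2\sqrt\theta-\beta\big)\big[f(\varnothing)-f(S^*)\big].$$

*Proof.* We first build an example with noiseless samples and a single linear target, and then embed it in the model of Section 2.

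*Construction.* Let $\kappa=\theta^{-1/2}$. For $\tau\in[0,\theta]$, put
$$V_*(\tau)=\frac1{1+\kappa\tan\kappa\tau-\kappa^2\tau},\qquad w_*(\tau)=V_*(\tau)\,\kappa\tan\kappa\tau\in[0,1].$$
Differentiation shows that $V_*(\tau)=1-\int_0^\tau w_*^2$. Fix a small $\eta>0$. Starting from $V_0=u_0=1$, define for $1\le j\le K$
$$w_j=(1-\eta)\,w_*\Big(\frac{j-1}s\Big),\qquad V_j=V_{j-1}-\frac{w_j^2}s,\qquad u_j=\frac{u_{j-1}}{1-w_j/(sV_{j-1})}.$$
As $s\to\infty$, the $V_j$ stay bounded away from zero and the $u_j$ stay bounded.

Take nodes $A=\{a_1,\dots,a_K\}$ and a set $O$ of $s$ further nodes. Let $W$ be the adjacency matrix joining $a_j$ to every node of $O$ with weight $w_j/s$. Then $\|W\|^2=1-V_K$, so $I-W$ is Stieltjes with uniformly bounded inverse. Let $\mathbf x$ have precision $I-W$, and set $h_{a_j}=(1-w_j)u_j$ and $h_o=1-\eta$. Let $g(S)$ be the reduction in the variance of $\mathbf h^T\mathbf x$ from observing $\mathbf x_S$ exactly.

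*Greedy maximization of $g$ selects $A$.* Suppose the unobserved nodes are $O$ and $\{a_j:j\in J\}$, with $J\neq\varnothing$. Their conditional covariance is $M=(I-W')^{-1}$, where $W'$ is the corresponding submatrix of $W$. Solving the linear system shows that their conditional covariances with $\mathbf h^T\mathbf x$ are
$$Y_J=\frac{h_o+s^{-1}\sum_{j\in J}w_jh_{a_j}}{1-s^{-1}\sum_{j\in J}w_j^2}\quad\text{on }O,\qquad h_{a_j}+w_jY_J\quad\text{at }a_j.$$
The recursion gives $u_jV_j-u_{j-1}V_{j-1}=w_jh_{a_j}/s$. So if $h_o$ were $1$, we would have $Y_{\{1,\dots,j\}}=u_j$. Since $Y_J$ increases with $J$, it follows that $Y_J\le u_j-\eta$ for $j=\max J$. The covariance at this $a_j$ then exceeds $Y_J$ by $(1-w_j)(u_j-Y_J)\ge\eta^2$.

The columns of $W'$ have squared norm at most $1/s$, and $M=I+W'+W'MW'$. All conditional variances thus lie in $[1,1+O(1/s)]$. A marginal gain is a squared covariance divided by a variance. For large $s$, some node of $A$ is therefore strictly better than every node of $O$, whatever $J$ is.

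*The ratio.* Replacing $h_o$ by $1$ changes $\sqrt{g(S)}$ by $O(\eta\sqrt s)$. After this replacement, observing $a_K,\dots,a_1$ in order gives $g(A)\le\sum_ju_j^2$. The marginal precision of $\mathbf x_O$ is $I-s^{-1}(1-V_K)\mathbf 1\mathbf 1^T$, so $g(O)=s\,u_K^2V_K$.

Let $s\to\infty$ and then $\eta\to0$. With $\tau=j/s$, convergence of Riemann sums gives, uniformly, $V_j\to V_*(\tau)$ and $u_j\to\exp\int_0^\tau w_*/V_*=\sec\kappa\tau$. Hence
$$\limsup\frac{g(A)}{g(O)}\le\frac{\int_0^\theta\sec^2\kappa\tau\,d\tau}{V_*(\theta)\sec^2\sqrt\theta}=\sin^2\sqrt\theta.$$

*Embedding.* Fix a small $\eta$ and a large $s$. Add a variable $\zeta$ so that $(\mathbf x,\zeta)$ has precision
$$\begin{pmatrix}I-W&-\gamma\mathbf h\\-\gamma\mathbf h^T&1\end{pmatrix},$$
which is positive definite for small $\gamma>0$. Then $\zeta$ equals $\gamma\mathbf h^T\mathbf x$ plus independent standard Gaussian noise, and $\mathbf x$ has precision $I-W-\gamma^2\mathbf h\mathbf h^T$. Add $L$ variables $\zeta_i$, each equal to $\zeta$ plus fresh standard Gaussian noise. For $\alpha>0$, the signal $(\mathbf x,\alpha\zeta,\alpha\zeta_1,\dots,\alpha\zeta_L)$ has an invertible Stieltjes precision $\Omega_0$ with connected graph.

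Up to permuting the $\zeta_i$, the number of sets $S$ of size at most $\max\{K,s\}$ is bounded independently of $L$. For each such set,
$$\frac{f(\varnothing)-f(S)}{L\alpha^2\gamma^2}\longrightarrow\frac{\operatorname{Var}\zeta-\operatorname{Var}(\zeta\mid\mathbf y_S)}{\gamma^2}\qquad(L\to\infty).$$
Now let $\alpha\to0$, which makes samples at the added nodes uninformative. Then let $\sigma\to0$, and finally $\gamma\to0$. The limit is $g(S\cap(A\cup O))$.

The greedy preferences established above are strict, and the added nodes have zero gain in the limit. For suitable finite parameters, Algorithm 1 therefore returns $S_K=A$, and
$$f(\varnothing)-f(A)\le\big(\sin^2\sqrt\theta+\beta\big)\big[f(\varnothing)-f(O)\big].$$
Since $f(S^*)\le f(O)$, the theorem follows. ∎

For $\beta<\cos^2\sqrt\theta$, the bound persists when $f(\varnothing)$ is replaced by the smaller value $f(S_1)$. Table 1 compares the results.

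**Table 1.** Worst-case relative loss of Algorithm 1 as $s\to\infty$.

| Greedy samples | $s$ | $2s$ | $3s$ |
|---|---|---|---|
| Upper bound from supermodularity [1, 3] | 0.368 | 0.136 | 0.050 |
| Upper bound from Theorems 4 and 5 | **0.323** | **0.075** | **0** |
| Lower bound from Theorem 7 | 0.291 | 0.024 | – |

## 5. Conclusion

Under Stieltjes regularization, every greedy step satisfies an inequality stronger than supermodularity. As a result, the worst-case asymptotic loss of greedy AG-SSL at equal budgets lies between $\cos^21$ and $0.323$. The worst-case oversampling factor needed to match the optimum lies between $\pi^2/4$ and $3$. The exact values of both constants remain open.
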